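# The Path-Score Price of Never Reranking a Draft Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree speculative decoding verifies many drafted continuations in one target-model pass. Solvo makes sampling safe in such trees by committing slots layer by layer and never reranking them, using a fixed threshold in place of global top-$B$ pruning. We ask how much this commitment must lose. We measure the worst-case ratio of total path scores in one drafting cycle, with depth limit $D$, node budget $B\ge D$, and unrestricted vocabulary. The best fixed threshold loses a factor $\Theta(\sqrt D)$. A threshold proportional to the score already retained never exceeds the budget, is compatible with Solvo's sampling, and loses at most a factor $2+\frac14\ln D$. The optimal deterministic ratio is $\frac14\ln(D/\ln D)+O(1)$. When the candidate pool is fixed in advance, randomized allocation does better: its optimal ratio is $(1+o(1))\ln D/\ln\ln D$.

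## 1 Introduction

Speculative decoding speeds up a large language model by letting a small model draft tokens that the large one checks in parallel (Leviathan et al., 2023; Chen et al., 2023). Dynamic-tree methods score each drafted node by its path probability and keep the $B$ best (Li et al., 2024; Wang et al., 2025). This pruning can bias sampled candidates. Solvo (Anonymous, 2026) avoids the bias by allocating slots before filling them and retaining every slot it allocates.

However, an irrevocable allocation cannot see deeper layers. A weak node that is retained takes budget from strong nodes that appear later. A weak node that is rejected may hide a long, valuable continuation. Solvo keeps the top-$B$ tree as its goal and approximates it with a threshold tuned for each model. Its Appendix A describes the errors of a threshold that is too low or too high, but does not bound them.

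We therefore ask: **how close to global pruning can any layerwise construction come if it never discards a node?** The problem resembles online knapsack, whose optimal ratio for values in $[1/B,1]$ is about $\ln B$, with or without randomization (Zhou et al., 2008). Draft trees behave differently, because the score mass of a layer cannot exceed that of the preceding layer.

Our contributions all concern worst-case path scores in one cycle, with $B\ge D$ and no bound on the vocabulary:

- **A threshold without tuning.** We show that the fixed thresholds of Solvo and TALON lose a factor $\Omega(\sqrt D)$. Changing one line of Solvo's allocation reduces the loss to $2+\frac14\ln D$.
- **The optimal ratios.** We determine the deterministic ratio up to an additive constant. For pools fixed in advance, we determine the randomized ratio up to a factor $1+o(1)$. The two have different orders of growth.
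- **Stopping and pruning.** With Solvo's cost-aware stopping, a latency ratio takes the place of $D$. If final pruning is allowed, drafting $\Theta(B\log D)$ nodes is necessary and sufficient for a deterministic layerwise rule to have constant ratio.

## 2 Preliminaries

### 2.1 Path scores and global pruning

A *pool* $\mathcal U$ is a finite tree with root $r$ and positive scores satisfying

$$\Lambda(r)=1,\qquad \sum_{v\text{ child of }u}\Lambda(v)\le\Lambda(u).\tag{1}$$

Thus scores do not increase along paths, and every antichain has total score at most 1. For a rooted subtree $T$, write $W(T)=\sum_{v\in T}\Lambda(v)$, including the root. This is the usual surrogate for acceptance length. It is exact when candidates are deterministic and the target produces each prefix $v$ with probability $\Lambda(v)$.

Let $\mathrm{OPT}(\mathcal U)$ be the maximum of $W$ over rooted subtrees with at most $B$ non-root nodes. Global top-$B$ pruning attains it.

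### 2.2 Allocation without reranking

Let $F_d$ be the nodes retained at depth $d$, with $F_0=\{r\}$, and put

$$f_d=\sum_{v\in F_d}\Lambda(v),\qquad W_d=f_0+\dots+f_d.$$

By (1), the sequence $f_d$ is nonincreasing, so

$$d f_d\le d f_{d-1}\le W_{d-1}.\tag{2}$$

Solvo retains the children of $F_{d-1}$ that score at least a constant $\theta$. After a Top-$K$ first layer, TALON (Liu et al., 2026) retains those that score at least $\mu$ times the best candidate of the layer. Both truncate by score when the budget runs out. Solvo spends any remaining budget on extra leaves, a step called *refill*.

## 3 Method

### 3.1 Rising-threshold allocation

**The rising threshold.** At depth $d$, retain every visible slot whose score is at least

$$\theta_d=\frac{\gamma\,W_{d-1}}{B}.\tag{3}$$

Solvo already computes $W_{d-1}$ for its stopping test. For depth limit $D$ we take $\gamma=\gamma_D$, where

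$$\gamma_D=\sum_{d=1}^D\big(\sqrt d-\sqrt{d-1}\big)^2\le 1+\tfrac14\ln D.\tag{4}$$

**The perturbed rule.** Our randomized rule also tests a noisy copy of each score. Fix $\varepsilon\in(0,\frac14)$, let $D$ be large, and set

$$L=\ln D,\quad \ell=\ln L,\quad d_0=\lceil\ell^2\rceil,\quad d_1=\lfloor D/L^2\rfloor,\quad a=(1+\varepsilon)L/B.$$

Give each node an independent exponential variable $\xi_v$. Its rate is 1 at the root and $1/\Lambda(v)-1/\Lambda(\mathrm{parent}(v))$ elsewhere, with rate zero meaning $\xi_v=\infty$. Let $\zeta_v$ be the minimum of $\xi$ on the path from $r$ to $v$. Then $\zeta_v$ is exponential with mean $\Lambda(v)$. A visible node $v$ at depth $d$ is retained when

$$\begin{aligned}
&\Lambda(v)\ge (L/\ell)\,W_{d-1}/B, && d\le d_0,\\
&\Lambda(v)\ge (L/\ell)\,W_{d-1}/B\ \text{ and }\ \zeta_v\ge aW_{d-1}, && d_0<d\le d_1,\\
&\Lambda(v)\ge \ell^2\,W_{d-1}/B, && d>d_1.
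\end{aligned}\tag{5}$$

Growth ends after the first layer with $f_d<1/(DL)$, or before any layer that would exceed the budget.

### 3.2 Discussion

**Why one quarter.** Nodes that barely clear a rising threshold use much of the budget, but their paths end soon. Mass that survives for many layers raises the threshold at little cost. Heuristically, if $W_d$ grows like $d^{u}$, the rule spends $u(1-u)B/\gamma$ nodes per unit of $\ln d$. The worst case is $u=\frac12$. The same maximization produces the constant in Hardy's inequality (Hardy et al., 1934).

**Compatibility with sampling.** Anonymous (2026, Theorem 4.3 and Appendix B) prove that Solvo's groups, verified by UniVer (Weng et al., 2026), preserve the target distribution. Their proof requires of the allocation that growth be bounded and that the tree built so far determine the next parent, the next width, and the decision to stop. Rule (3) meets these conditions.

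Under sampling, the slots below a node depend on the token placed there. Our upper bounds for (3) then hold on every realization, against any pool that agrees with the slots seen during the run. We analyze (5) only for pools fixed in advance, as with deterministic candidates.

## 4 Theoretical Guarantees

### 4.1 Notations

**Definition 4.1** (Layerwise rule)**.** A *layerwise rule* knows $B$ and $D$. At step $d$ it sees the children of $F_{d-1}$ with their scores and irrevocably retains a subset $F_d$. When it stops, it may refill with unretained children of any retained nodes, as leaves. Its output $T$ must always have at most $B$ non-root nodes. Its *ratio* is the supremum of $\mathrm{OPT}(\mathcal U)/\mathbb E\,W(T)$ over pools of depth at most $D$.

Write $\rho_{\rm det}(B,D)$ and $\rho_{\rm rand}(B,D)$ for the infimum of the ratio over deterministic and randomized rules. We assume $B\ge D\ge4$, and all asymptotic terms are uniform in $B$.

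### 4.2 The price of never reranking

**Proposition 4.2** (Fixed thresholds)**.** *Solvo's allocation with any constant $\theta$, and TALON's with any constant $\mu$, have ratio at least $\sqrt D/12$, even with refill and early stopping. Without early stopping, $\theta=\sqrt D/B$ has ratio at most $1+\sqrt D$.*

The rising threshold needs no truncation, because of the following count.

**Lemma 4.3** (Node count)**.** *For any $\gamma>0$, rule (3) retains at most $(B/\gamma)\sum_{d=1}^s g_d$ nodes in layers $1,\dots,s$. Here $g_1=1$ and, for $d\ge2$,*

$$g_d=\frac{u_d(1-u_d)}{d-1+u_d}\le\big(\sqrt d-\sqrt{d-1}\big)^2,\qquad u_d=\frac{(d-1)f_{d-1}}{W_{d-2}}\in[0,1].$$

**Theorem 4.4** (Deterministic allocation)**.** *With $\gamma=\gamma_D$, rule (3) respects the budget and has ratio at most $1+\gamma_D\le2+\frac14\ln D$. Moreover,*

$$\rho_{\rm det}(B,D)=\tfrac14\ln\frac{D}{\ln D}+O(1).$$

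The sharper upper bound comes from freezing the threshold before stopping. The lower bound extends exactly the paths that a rule has dropped. Randomization hides which paths those are.

**Theorem 4.5** (Randomized allocation)**.** *For pools fixed independently of the rule's randomness, as $D\to\infty$,*

$$\rho_{\rm rand}(B,D)=(1+o(1))\,\frac{\ln D}{\ln\ln D}.$$

### 4.3 Connection to cost-aware stopping and expand-then-prune

Let $R\ge1$ be the base cost of a cycle divided by the cost of one draft layer. After layer $d\ge1$, Solvo's test continues growth exactly when

$$f_d\,(R+d)>W_d.\tag{6}$$

A run that attempts $s$ layers has *surrogate throughput* $W(T)/(R+s)$. We compare this with the maximum of $W(S)/(R+\operatorname{depth}S)$ over rooted subtrees $S$ with at most $B$ non-root nodes.

**Theorem 4.6** (Cost-aware stopping)**.** *Run (3) with test (6) and $\gamma=\frac54+\frac14\ln\lceil4R\rceil$. On pools of any depth, it respects the budget and comes within a factor $(1+1/R)(1+\gamma)=\frac14\ln R+O(1)$ of the best surrogate throughput. If $B\ge R$, every deterministic layerwise rule loses a factor at least $\frac14\ln R-O(\ln\ln R)$ on some pool, as $R\to\infty$.*

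Finally, suppose that a rule may retain more than $B$ nodes and prune to the best $B$ at the end, as in EAGLE.

**Theorem 4.7** (How much pruning is needed)**.** *For $\varepsilon>0$, rule (3) with $\gamma=\varepsilon$ retains at most $\gamma_DB/\varepsilon$ nodes and has ratio at most $1+\varepsilon$ after pruning. For $1\le\kappa\le\frac12\ln D$, every deterministic layerwise rule that retains at most $\kappa B$ nodes before pruning has ratio at least $\big(\frac14\ln(D/\ln D)-O(1)\big)/\kappa$.*

Proofs are in Appendices A and B.

## 5 Worked Examples

Solvo's Llama configuration has $B=60$, $D=20$, and $\theta=0.01$. Consider a pool in which the root has 30 chains of length 20. Every node of one chain scores $0.71$, and every node of the others scores $0.01$.

| Construction | Nodes kept | $W$ |
|---|---|---|
| Fixed $\theta=0.01$ | the first two layers | 3.0 |
| Rising threshold, before refill | the heavy chain | 15.2 |
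| Global top-$B$ | the heavy chain and 40 other nodes | 15.6 |

The fixed threshold loses a factor 5.2 here. By Theorem 4.4, the rising threshold loses less than 2.75 on every pool of this depth. The five latency calibrations reported for Solvo have $28<R<54$, for which Theorem 4.6 gives a factor below 3.7.

## 6 Related Work

**Tree construction.** OPT-Tree and DDTree optimize the path-score objective (Wang et al., 2025; Ringel & Romano, 2026). Lin & Jang (2026) show that a frontier of width $B$ recovers the top-$B$ tree exactly, which can take $BD$ frontier nodes. Theorem 4.7 needs $O(B\log D)$ for any fixed accuracy. Layerwise thresholds appear in DySpec (Xiong et al., 2024), TALON, and Solvo. We know of no earlier worst-case ratio for them. RheoSampling keeps global pruning and protects its samples with proxy scores (Hu et al., 2026).

**Cost-aware drafting.** SMART expands greedily by marginal speedup (Wang & Zhou, 2026). Han et al. (2026) compute an offline throughput oracle and evaluate deployable trees against it on recorded states. Theorem 4.6 gives a worst-case bound under Solvo's simpler cost model.

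**Online selection.** Rising acceptance thresholds are standard in one-way trading and online knapsack (El-Yaniv et al., 2001; Zhou et al., 2008). For small items whose value densities span a factor $\Delta$, the optimal knapsack ratio is $1+\ln\Delta$, even with randomization. Our randomized lower bound adapts the nested-input argument of that literature to constraint (1). The noise in (5) uses the stability of exponentials under minima, which also underlies stochastic beam search (Kool et al., 2019).

## 7 Conclusion

Under the path-score objective, a fixed threshold loses a square-root factor in the depth, while layerwise commitment itself costs only a logarithmic one. A threshold proportional to the retained score attains the optimal deterministic constant $\frac14$ within allocate-then-sample. On fixed pools, random allocation saves a further factor of order $\ln\ln D$, and no more.

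## A Proofs of the Deterministic Guarantees

### A.1 Proof setup

"Retained" refers to the sets $F_d$ and excludes refill. Refill nodes form an antichain, so they add at most 1 to $W(T)$. A *chain* is a path whose nodes have equal scores. Throughout, $m=\lceil B/D\rceil\le2B/D$.

**Lemma A.1** (Coverage)**.** *Suppose layers $1,\dots,s$ are built with nondecreasing thresholds $\theta_d$ and no truncation. Every rooted subtree $S$ with depth $t$ and at most $B$ non-root nodes satisfies*

$$W(S)\le W_s+B\theta_s+(t-s)_+f_s.$$

*Proof.* The nodes of $S$ in $F_0,\dots,F_s$ contribute at most $W_s$. Proper descendants of $F_s$ contribute at most $f_s$ per layer. Every other node lies at or below a node rejected at depth at most $s$, so it scores less than $\theta_s$. □

### A.2 Proof of Proposition 4.2

For TALON, write $\theta=\mu/2$. In both pools below, the root has one child $v$, of score 1.

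If $\theta\ge\sqrt D/B$, attach to $v$ a leaf of score $\frac12$ and $m$ chains of score $\sqrt D/(2B)$ that reach depth $D$. The chains have mass at most $1/\sqrt D\le\frac12$ per layer, so (1) holds. Both rules reject the chains, and the output lies in layers $0,1,2$. Hence $W(T)\le3$. A feasible tree contains at least $B/2$ chain nodes, so $\mathrm{OPT}\ge\sqrt D/4$.

If $\theta<\sqrt D/B$, attach one chain of score $\frac12$ and $\lfloor B/(2\sqrt D)\rfloor$ chains of score $\sqrt D/B$, all reaching depth $D$. Every node clears the threshold, so at most $2\sqrt D+2$ layers are built. Thus $W(T)\le2\sqrt D+4$ and $\mathrm{OPT}\ge D/2$, a ratio of at least $\sqrt D/8$.

For the upper bound, take $\theta=\sqrt D/B$. If $B$ nodes are retained, then $W(T)\ge1+\sqrt D$, while $\mathrm{OPT}\le1+D$. Otherwise no truncation occurs, and Lemma A.1 gives $\mathrm{OPT}\le W(T)+\sqrt D$. □

### A.3 Proof of Lemma 4.3

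Consider the tree formed by layers $0,\dots,s$, and set $f_{s+1}=0$. Its internal nodes at depth $d$ have total score at least $f_{d+1}$. It therefore has at most $(f_d-f_{d+1})/\theta_d$ leaves at that depth. The number $N$ of non-root nodes is at most the sum of the leaf depths. With $b_d=d/W_{d-1}$ and $b_0=0$, summation by parts gives

$$\frac{\gamma N}{B}\le\sum_{d=1}^s(f_d-f_{d+1})\,b_d=\sum_{d=1}^sf_d\,(b_d-b_{d-1}).$$

The first term is $f_1\le1$. For $d\ge2$, inequality (2) gives $u_d\in[0,1]$, and

$$b_d-b_{d-1}=\frac{1-u_d}{W_{d-1}},\qquad \frac{f_d}{W_{d-1}}\le\frac{f_{d-1}}{W_{d-1}}=\frac{u_d}{d-1+u_d}.\tag{7}$$

So the $d$th term is at most $g_d$. Writing $y=d-1+u_d$,

$$g_d=2d-1-y-\frac{d(d-1)}{y}\le2d-1-2\sqrt{d(d-1)}=\big(\sqrt d-\sqrt{d-1}\big)^2.$$

For $d\ge2$, Cauchy–Schwarz bounds the last expression, which equals $\big(\int_{d-1}^d\frac{dt}{2\sqrt t}\big)^2$, by $\int_{d-1}^d\frac{dt}{4t}$. This also proves (4). □

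### A.4 Proof of Theorem 4.4

**The rising threshold.** With $\gamma=\gamma_D$, Lemma 4.3 gives at most $B$ nodes. Lemma A.1 gives $\mathrm{OPT}\le W_D+\gamma W_{D-1}\le(1+\gamma)W(T)$.

**The sharper upper bound.** Let $h$ be the least positive integer with $h(2+\frac14\ln h)\ge D$, and put $\gamma=2+\frac14\ln h$. Then $h=\Theta(D/\ln D)$. Use (3) through layer $h$, keep the threshold $\theta_h$ through layer $2h$, and stop.

By (2), the extra layers contain at most $hf_h/\theta_h\le B/\gamma$ nodes. The total is at most $(\gamma_h+1)B/\gamma\le B$. Since $D\le\gamma h$, Lemma A.1 gives

$$\mathrm{OPT}\le W_{2h}+\gamma\,(W_{h-1}+hf_{2h})\le(1+\gamma)W_{2h}.$$

**The lower bound.** We allow the rule to retain $\kappa B$ nodes, where $1\le\kappa\le\frac12\ln D$. The theorem is the case $\kappa=1$. We may assume that $D$ is large. Let $J$ be the least positive integer with

$$2J(\ln J-1)\ge\kappa B/m.$$

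Since $D/2\le B/m\le D$, we have $2J\le D$ and $J=\Omega(D/\ln D)$. For each $j=1,\dots,J$, attach to the root $m$ chains of length $t_j$ and score $\lambda_j$, where

$$t_j=\lfloor2J/j\rfloor,\qquad\lambda_j=\frac1{2m\sqrt{Jj}}.$$

Condition (1) holds because $\sum_{j\le J}j^{-1/2}\le2\sqrt J$.

Since $\sum_{j\le J}1/j\ge\ln J+\frac12$, the pool has at least $2mJ\ln J$ non-root nodes. The rule retains at most $2mJ(\ln J-1)$ of them. There are $2J$ layers, so some layer $d$ contains $m$ unretained nodes. Let $j$ be the largest index with $t_j\ge d$. These $m$ nodes all score at least $\lambda_j$.

Form a second pool by extending their $m$ chains to depth $D$ and cutting all other chains at depth $d$. Since $mD\ge B$, this pool has $\mathrm{OPT}\ge B\lambda_j$. The rule makes the same first $d$ choices on both pools, and then sees no more children. Layers $1,\dots,d$ have total score

$$m\sum_{i\le J}\lambda_i\min\{t_i,d\}\le\sqrt J\Big(\frac1j\sum_{i\le j}i^{-1/2}+\sum_{j<i\le J}i^{-3/2}\Big)\le4\sqrt{J/j}-2.$$

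Adding the root and refill gives $W(T)\le4\sqrt{J/j}$. The ratio is therefore at least $B/(8mJ)$. By the minimality of $J$,

$$\frac{B}{8mJ}>\frac{(J-1)(\ln(J-1)-1)}{4\kappa J}\ge\frac{\frac14\ln(D/\ln D)-O(1)}{\kappa}.\tag{8}$$

□

### A.5 Proof of Theorem 4.6

**Budget.** Let $s$ be the last layer attempted. For $2\le d\le s$, test (6) passed after layer $d-1$. By (7), this means $u_d(R+d-1)>d-1+u_d$, so $(d-1)(1-u_d)\le R$. Also $u_d/(d-1+u_d)\le1/d$. Hence $g_d\le R/(d(d-1))$. With $h=\lceil4R\rceil$,

$$\sum_{d\le s}g_d\le\gamma_h+R/h\le\gamma,$$

and Lemma 4.3 gives at most $B$ nodes.

**Throughput.** Put $\phi_d=W_d/(R+d)$, and let a feasible $S$ have depth $t$. The test failed after layer $s$, so $f_s\le\phi_s$. If $t\ge s$, Lemma A.1 gives

$$W(S)\le(1+\gamma)W_s+(t-s)\phi_s\le(1+\gamma)(R+t)\phi_s.$$

If $t<s$, the lemma applied to the first $t$ layers gives $W(S)\le(1+\gamma)(R+t)\phi_t$. (This is trivial for $t=0$.) For $t<k\le s-1$, the test after layer $s-1$ gives $f_k\ge f_{s-1}>\phi_{s-1}$. Removing these layers shows that $\phi_t\le\phi_{s-1}$. Finally, $\phi_{s-1}\le(1+1/R)\phi_s$.

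**Lower bound.** Apply Theorem 4.4 with $D=\lfloor R/\ln R\rfloor$. The best surrogate throughput is at least $\mathrm{OPT}/(R+D)$, and the rule's is at most $W(T)/R$. The ratio in that theorem thus shrinks by at most a factor $1+1/\ln R$. □

### A.6 Proof of Theorem 4.7

The lower bound is (8), since pruning cannot increase $W$. The node count follows from Lemma 4.3. If at most $B$ nodes are retained, Lemma A.1 gives the ratio $1+\varepsilon$.

Otherwise, let $\lambda$ be the $B$th largest retained non-root score, and let $P$ be the value after pruning. Then $P=1+B\lambda+\sum_v(\Lambda(v)-\lambda)_+$, summed over retained non-root nodes. Unretained nodes score less than $\theta_D$, so

$$\mathrm{OPT}\le P+B(\theta_D-\lambda)_+.$$

Let $d\le D$ be the last layer with $\theta_d\le\lambda$. Nodes retained in later layers score more than $\lambda$ and survive pruning, so their total is at most $P-1$. Hence $W_D\le W_{d-1}+P$, and $B\theta_D\le\varepsilon W_D\le B\lambda+\varepsilon P$. Thus $\mathrm{OPT}\le(1+\varepsilon)P$. □

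## B Proof of Theorem 4.5

### B.1 Lower bound

Put $K=\lceil\ell\rceil$, $Q=\lceil L\rceil K^2$, and $n=\lfloor L/\ln Q\rfloor=(1-o(1))L/\ell$. For $i=1,\dots,n$, attach to the root $\lceil B/Q^i\rceil$ chains of length $Q^i\le D$ and score $K^i/B$. Class $i$ has mass at most $2(K/Q)^i$ per layer, so (1) holds for large $D$. Let $\mathcal U_j$ be this pool cut at depth $Q^j$. Class $j$ has at least $B$ nodes, so $\mathrm{OPT}(\mathcal U_j)\ge K^j$.

Take a rule with ratio $c$, and let $x_iB$ be the expected number of class-$i$ nodes it retains on $\mathcal U_n$. Then $\sum_ix_i\le1$. Its first $Q^j$ choices have the same law on $\mathcal U_j$ and $\mathcal U_n$. On $\mathcal U_j$, the classes above $j$ have total score at most $Q^j\sum_{i>j}2(K/Q)^i\le4K^{j+1}/Q$. Counting the root and refill,

$$\frac{K^j}{c}\le2+\sum_{i\le j}x_iK^i+\frac{4K^{j+1}}{Q}.$$

Divide by $K^j$ and sum over $j$:

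$$\frac nc\le\frac2{K-1}+\frac K{K-1}+\frac{4nK}{Q}=1+o(1).$$

Hence $c\ge(1-o(1))L/\ell$.

### B.2 The perturbed rule rarely reaches the budget

Fix $\varepsilon$ and let $D\to\infty$. From now on, $F_d$, $f_d$, and $W_d$ describe the *ideal run*, which applies (5) through depth $D$ and ignores both stopping conditions. Let $\mathcal O$ be the event that the actual run is stopped by the budget. The other stopping condition loses score at most $1/L$, so

$$W(T)\ge(1-1/L)\,W_D\quad\text{outside }\mathcal O.\tag{9}$$

We show that $\Pr(\mathcal O)\le L^{-2}$.

**The outer stages.** By (2) and (5), $|F_d|\le\ell B/(Ld)$ for $1\le d\le d_1$, and $|F_d|\le B/(\ell^2d)$ for $d>d_1$. Since $\ln(D/d_1)=O(\ell)$, the first and third stages contain $o(B)$ nodes in total. Any single middle layer also contains $o(B)$ nodes.

**The middle stage.** Let $d_0<d<d_1$. Fix a possible history $F_1,\dots,F_d$, and put $z=aW_{d-1}$. Whether this history occurs is determined by the variables $\min\{\xi_u,z\}$. When it occurs, $\xi_u\ge z$ along the path to every $v\in F_d$. By memorylessness,

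$$\Pr(\zeta_v\ge aW_d\mid F_1,\dots,F_d)=e^{-af_d/\Lambda(v)}.$$

By (2) and (5), $af_d/\Lambda(v)\le2\ell/d\le2/\ell$. For $0\le y\le 2/\ell$ we have $e^{-y}\le1-(1-1/\ell)y$. A child of $v$ is retained only if $\zeta_v\ge aW_d$. With $a'=(1-1/\ell)a$, it follows that

$$\mathbb E[f_{d+1}\mid F_1,\dots,F_d]\le\sum_{v\in F_d}\big(\Lambda(v)-a'f_d\big)\le f_d\,e^{-a'|F_d|}.$$

Therefore

$$Y_d=f_d\exp\Big(a'\sum_{d_0<k<d}|F_k|\Big),\qquad d_0<d\le d_1,$$

is a nonnegative supermartingale whose initial value is at most 1. By the maximal inequality, $\max_dY_d\le L^2$ with probability at least $1-L^{-2}$.

On this event, let $\sigma$ be the last middle layer with $f_\sigma\ge1/(DL)$. Then

$$\sum_{d_0<k<\sigma}|F_k|\le\frac{\ln(DL^3)}{a'}=\frac{(1+o(1))B}{1+\varepsilon}.$$

The actual run builds no middle layer beyond $\sigma+1$. If no such $\sigma$ exists, it builds at most one middle layer. In both cases the total is below $B$ for large $D$.

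### B.3 The perturbed rule retains enough score

If $\mathrm{OPT}\le L/\ell$, the root alone gives the required ratio. Assume otherwise, and set

$$V=(1-3\varepsilon)\frac\ell L\,\mathrm{OPT},\qquad x=aV,\qquad\lambda_0=(1-\varepsilon)\frac{\mathrm{OPT}}B.$$

We claim that, for large $D$,

$$\mathbb E\min\{W_D,\mathrm{OPT}\}\ge(1-\varepsilon)^2V.\tag{10}$$

Let $\mathcal A=\{W_{d_1}\le(1-\varepsilon)V\}$. If $\Pr(\mathcal A)\le\varepsilon$, the claim is immediate. Assume $\Pr(\mathcal A)>\varepsilon$.

Let $S$ consist of the non-root nodes of an optimal tree that score at least $\lambda_0$. Together with the root, it is closed under ancestors. Its total score is at least $\varepsilon\,\mathrm{OPT}-1\ge\varepsilon\,\mathrm{OPT}/2$. Since $(1+\varepsilon)(1-3\varepsilon)\le(1-\varepsilon)^2$, every $w\in S$ satisfies

$$\Pr(\zeta_w\ge x)\ge e^{-x/\lambda_0}\ge L^{-(1-\varepsilon)}.\tag{11}$$

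Conditioning on this event could raise the thresholds. The next two steps bound that effect.

**Protecting one path.** Fix $w\in S$ of depth at most $d_1$. On the path from $r$ to $w$, replace every $\xi_u<x$ by $x$ plus a fresh exponential of the same rate. The resulting variables have the law of $\xi$ conditioned on $\zeta_w\ge x$. Use primes for the ideal run that they produce.

If no variable changes, the two runs coincide. Otherwise let $u^\star$ be the changed node nearest the root. Then $\zeta'=\zeta$ outside the subtree of $u^\star$. Let $u$ be the deepest node of the path with $\Lambda(u)\ge2x/\varepsilon$, if there is one. The event $\Lambda(u^\star)\ge2x/\varepsilon$ requires $\zeta_u<x$, which has probability at most $x/\Lambda(u)\le\varepsilon/2$.

Hence, with probability at least $\varepsilon/2$, the event $\mathcal A$ occurs and the affected subtree has total score at most $2xd_1/\varepsilon$ in layers $1,\dots,d_1$. This amount is $o(V)$, because $ad_1\le2/L$. We work on this event.

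**Stability of the thresholds.** The two runs agree through layer $d_0$. Let $k$ be the last index in $[d_0,d_1]$ with $W'_k\le W_k$. If $k=d_1$, then $W'_{d_1}\le V$. Otherwise, (2) gives $W'_{k+1}\le(1+1/d_0)W_k$.

For $k+1<d\le d_1$, the primed run has the higher thresholds. Through depth $d_1$, a node that passes its own test is retained: $\Lambda$ and $\zeta$ do not increase along paths and the thresholds do not decrease, so its ancestors pass too. Thus every node of $F'_d$ outside the affected subtree belongs to $F_d$. Summing over these layers gives, for large $D$,

$$W'_{d_1}\le(1+1/d_0)W_{d_1}+o(V)\le V.$$

In either case the primed run retains $w$, because $\Lambda(w)\ge\lambda_0\ge(L/\ell)V/B$ and $\zeta'_w\ge aV$. With (11), this proves

$$\Pr(w\text{ is retained})\ge\tfrac\varepsilon2L^{-(1-\varepsilon)}.$$

**Collecting the score.** Let $Z\le\mathrm{OPT}$ be the total score of the nodes $v\in S$ whose path is retained through depth $\min\{\operatorname{depth}v,d_1\}$. The last inequality gives

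$$\mathbb EZ\ge\tfrac{\varepsilon^2}4L^{-(1-\varepsilon)}\,\mathrm{OPT}.$$

A node counted in $Z$ is either retained, or lies at or below a node rejected in the third stage. There are at most $B$ nodes of the second kind, and each scores less than $\ell^2W_D/B$. Hence $Z\le(1+\ell^2)W_D$, and for large $D$,

$$\mathbb E\min\{W_D,\mathrm{OPT}\}\ge\frac{\varepsilon^2L^{\varepsilon}}{4(1+\ell^2)}\cdot\frac{\mathrm{OPT}}L\ge V.$$

This proves (10). Combining it with (9) and $\Pr(\mathcal O)\le L^{-2}$,

$$\mathbb E\,W(T)\ge\Big(1-\frac1L\Big)\Big((1-\varepsilon)^2V-\frac{\mathrm{OPT}}{L^2}\Big)=\big((1-\varepsilon)^2(1-3\varepsilon)-o(1)\big)\frac\ell L\,\mathrm{OPT}.$$

All error terms are uniform in $B$ and in the pool. Since $\varepsilon$ is arbitrary, the theorem follows. □

## C Limitations

**Objective.** The results concern structural scores in one cycle. They do not bound acceptance under sampled or miscalibrated candidates, or throughput over a whole generation. We ran no model experiments. At Solvo's parameters, (3) starts above the tuned threshold and may do worse on typical inputs.

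**Scope of the bounds.** The lower bounds use branching that grows with $B$. They do not cover best-first constructions, which return to earlier layers at the cost of more sequential draft passes. The advantage of randomization is asymptotic: the leading terms in Theorems 4.4 and 4.5 cross only near $\ln\ln D=4$.
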